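# Risk-Constrained Online Learning with Kernels at the Optimal Model Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online learning in a reproducing kernel Hilbert space (RKHS) under stochastic constraints, with a limit on the number of kernel terms in the learned function. For expectation constraints, Koppel, Zhang, Zhu, and Başar proved $\mathcal O(\sqrt T)$ sub-optimality and $\mathcal O(T^{3/4})$ violation with a finite model order. We strengthen their theorem and extend it to all spectral risk constraints, including conditional value-at-risk (CVaR). With model order at most $22k$, our primal-dual method has sub-optimality and violation $\mathcal O(T\omega(T)+Td_k^2/k)$, without cancellation between rounds. Here $d_k$ is the Kolmogorov width of the kernel, and $\omega$ is an explicit modulus of the risk measure: $T\omega(T)$ equals $\sqrt T$ for expectations and is at most $\sqrt{T/(1-\alpha)}$ for $\mathrm{CVaR}_\alpha$. The first term is optimal in both cases, and within a logarithm for every spectral risk. The second term does not depend on the risk measure, and yields the optimal model order for every bounded kernel. We also prove that dictionaries selected from the inputs alone cannot achieve this independence.**

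## I. Introduction

A function learned from streaming data often has to respect limits on rare, costly outcomes. It must also be cheap to store and evaluate. For kernel methods the two requirements appear to conflict. The function is an expansion over a dictionary of past samples, and a small dictionary may omit the rare samples that decide feasibility.

Koppel, Zhang, Zhu, and Başar [1] combined a stochastic primal-dual method with matching pursuit to solve regularized problems with expectation constraints in an RKHS. Their Theorem 2 bounds the accumulated sub-optimality by $\mathcal O(\sqrt T)$ and the accumulated violation by $\mathcal O(T^{3/4})$. They also show that the dictionary size, or *model order*, is finite. Their main application is a CVaR constraint, which they replace by a surrogate with the minimum and the expectation exchanged. Since $\min_z\{z+[\ell-z]_+/(1-\alpha)\}=\ell$, this surrogate controls only the mean loss.

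Stronger results are known in several directions. For kernels on $\mathbb R^p$, Pradhan et al. [2] obtain an average gap $\mathcal O(T^{-1/2}+\epsilon)$ with model order $\mathcal O(\epsilon^{-2p})$, which is $\mathcal O(T^p)$ at the best rate. They also make the signed expected sum of the constraints nonpositive, a weaker criterion than that of [1]. In vector spaces, Yu, Neely, and Wei [3] obtain $\mathcal O(\sqrt T)$ regret and violation. Yu, Lee, and Lee [4] obtain $\mathcal O(\log T)$ regret and $\mathcal O(\sqrt T\log T)$ violation for strongly convex losses, without Slater's condition. Madavan and Bose [5] treat CVaR constraints using gradient bounds of order $1/(1-\alpha)$. Levy et al. [6] reach the rate $((1-\alpha)T)^{-1/2}$ for CVaR objectives, up to logarithms, and prove a matching lower bound. The works [3]–[6] do not control model order. For unconstrained batch problems, leverage-score dictionaries of size proportional to an effective dimension times a logarithm suffice [7].

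In this work, the objective and the constraints may be arbitrary spectral risks. We give a single-pass method of model order at most $22k$ whose expected error in *every* round $t$ is
$$
\mathcal O\big(\omega(t)+d_k^2/k\big).
$$
Thus risk aversion increases the number of samples needed for a given accuracy, but not the number of dictionary elements. Lower bounds show that the model order is optimal up to a constant factor, kernel by kernel. They also show that a dictionary chosen from the inputs alone can need polynomially more elements. In the setting of [1], both accumulated errors become $\mathcal O(\sqrt T)$. The model order is then $\mathcal O(\sqrt T)$ for any bounded kernel in any dimension, and $\Theta((\log T/\log\log T)^p)$ for the Gaussian kernel.

The method projects each gradient onto a small core dictionary. It retains the remainder at random, with probability proportional to the sample's weight in the risk-weighted Lagrangian. Individual weights can be very large, but their average is bounded on every sample path, whatever the risk measure.

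Several ingredients come from earlier work. Projection and random retention are established tools in online kernel learning [8], [9]. Oversampled determinant maximization is used in [10] to compete with widths in the uniform norm. The pathwise count of threshold exceedances is the quantile-tracking argument of [11]. The dual update uses the product rule of [12], and is related to the exponential potentials of [4], [13]. The weighted averaging is from [14].

Section II formulates the problem, and Section III describes the method. Section IV proves the upper bound and Section V the lower bounds. Section VI concludes.

## II. Risk-Constrained Learning with Kernels

Let $\mathcal H$ be a separable RKHS on $\mathcal X$ with measurable kernel $\kappa$ and norm $\|\cdot\|$. Write $\phi_x=\kappa(x,\cdot)$. For a bounded random variable $Z$ and $u\in(0,1]$, the mean of the upper $u$-tail of $Z$ is [15]
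$$
\mathsf C_u(Z)=\min_{z\in\mathbb R}\big\{z+u^{-1}\mathbb E[Z-z]_+\big\}.
$$
Thus $\mathsf C_1=\mathbb E$ and $\mathsf C_{1-\alpha}=\mathrm{CVaR}_\alpha$. A *spectral risk* is a mixture $\rho(Z)=\int\mathsf C_u(Z)\,\nu(du)$, where $\nu$ is a probability measure on $(0,1]$ [16]. It is convex and monotone in $Z$.

We are given a loss $g_0=\ell$, constraint functions $g_1,\dots,g_m$, and spectral risks $\rho_0,\dots,\rho_m$ with measures $\nu_0,\dots,\nu_m$. For a random pair $(x,y)$ of unknown law, put $G_j(f)=\rho_j\big(g_j(f(x),y)\big)$. For a fixed $\lambda>0$, the problem is
$$
f^*=\operatorname*{argmin}_{f\in\mathcal H}\ R(f):=G_0(f)+\frac\lambda2\|f\|^2\qquad\text{s.t.}\quad G_j(f)\le0,\quad j=1,\dots,m. \tag{1}
$$
When every $\nu_j$ is the point mass at $1$, this is the problem solved in [1].

An online method chooses $f_t$ after seeing $t-1$ independent copies of $(x,y)$. The criteria of [1] are
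$$
\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E[R(f_t)-R(f^*)],\qquad \mathrm{Vio}_T=\sum_{j=1}^m\mathbb E\Big[\sum_{t=1}^TG_j(f_t)\Big]_+ .
$$
Both are at most $\sum_t\mathbb E\,\mathrm{err}(f_t)$, where
$$
\mathrm{err}(f)=[R(f)-R(f^*)]_++\sum_{j=1}^m[G_j(f)]_+ .
$$

Our bounds involve one quantity for the kernel and one for the risks:
$$
d_k=\inf_{\dim U\le k}\ \sup_{x\in\mathcal X}\operatorname{dist}(\phi_x,U),\qquad
\omega(n)=\max_{0\le j\le m}\int\min\{1,(nu)^{-1/2}\}\,\nu_j(du). \tag{2}
$$
The infimum is over linear subspaces of $\mathcal H$. The modulus $\omega$ is nonincreasing and tends to zero. Moreover, $\sqrt n\,\omega(n)$ is nondecreasing, and $n^{-1/2}\le\omega(n)\le1$.

**Example 1.** *CVaR and chance constraints:* With an expected loss and a $\mathrm{CVaR}_\alpha$ constraint, $\omega(n)=\min\{1,((1-\alpha)n)^{-1/2}\}$. This covers the exact constraint of [1, Example 1]. Since $\mathrm{CVaR}_\alpha(Z)\le0$ implies $\mathbb P(Z>0)\le1-\alpha$, it also covers the usual convex approximation of a chance constraint.

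**Example 2.** *Power spectra:* The measure $\nu(du)=a u^{a-1}du$, with $0<a<1/2$, puts weight on arbitrarily rare events. It gives $\omega(n)\asymp n^{-a}$.

## III. Primal-Dual Method with Risk-Weighted Compression

The method has an integer parameter $k\ge1$. It uses the constants $X,C_1,R_{\mathcal B},B$ and the ball $\mathcal B$ of Assumptions 1–3 below. It runs in independent epochs, and epoch $e=0,1,\dots$ has two phases of $n=4^e$ rounds each. Within an epoch we write
$$
\omega=\omega(n),\qquad \gamma=X^2\omega,\qquad L=\log_2(1+1/\omega).
$$
Note that $1\le L\le1/\omega$.

### A. Core Dictionary

A *core* $S$ is a list of $2k$ vectors, each either zero or of the form $\phi_x$. Let $K_S$ be its Gram matrix, $\mathcal H_S$ its span, and $P_S$ the orthogonal projection onto $\mathcal H_S$. Define
$$
\theta(S)=\Big(\max_l\,[(K_S+\gamma I)^{-1}]_{ll}\Big)^{-1}. \tag{3}
$$
Call $x$ *far* from $S$ if $\operatorname{dist}^2(\phi_x,\mathcal H_S)>2\theta(S)$.

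The first phase starts from the list of zeros and draws $\tau$ uniformly from $\{1,\dots,n\}$. It processes the first $\tau-1$ inputs and ignores the others. Whenever a processed input $x$ is far from the current core, $\phi_x$ replaces an entry attaining the maximum in (3). The resulting core $S$ stays fixed in the second phase.

### B. Functional Primal-Dual Updates

Let $\hat\nu_j$ be the image of $\nu_j$ under $u\mapsto\lceil\sqrt{nu}\,\rceil^2/n$, and let $\hat\rho_j$ be its spectral risk. The measure $\hat\nu_j$ has at most $\sqrt n$ atoms, all in $[1/n,1]$. Given a threshold $z(u)$ for each atom, define
$$
\Psi_j(Z,z)=\int\Big(z(u)+\frac{[Z-z(u)]_+}{u}\Big)\hat\nu_j(du).
$$

Index the samples of the second phase by $i=1,\dots,n$, and put $\beta_i=i/n$. The state consists of a function $h_i$, thresholds $z_{ij}(\cdot)$ for $j\ge0$, and numbers $W_{ij}$ for $j\ge1$. Initially $h_1=0$, $z_{1j}=0$, and $W_{1j}=1$. The multipliers and their normalized versions are
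$$
\mu_{i0}=1,\qquad \mu_{ij}=\log(1+W_{ij})\ \ (j\ge1),\qquad \bar\mu_i=\max_{l\le i,\ 0\le j\le m}\mu_{lj},\qquad w_{ij}=\frac{\mu_{ij}}{\bar\mu_i}.
$$
On observing $(x_i,y_i)$, compute
$$
Z_{ij}=g_j(h_i(x_i),y_i),\qquad I_{ij}(u)=\mathbf 1\{Z_{ij}>z_{ij}(u)\},\qquad s_{ij}=\int\frac{I_{ij}(u)}u\,\hat\nu_j(du),
$$
$$
c_i=\sum_{j=0}^m\mu_{ij}s_{ij}\,g_j'(h_i(x_i),y_i),\qquad v_i=\frac1{m+1}\sum_{j=0}^mw_{ij}s_{ij},
$$
where $g_j'$ is the right derivative in the first argument.

The uncompressed primal subgradient is $\lambda h_i+c_i\phi_{x_i}$. To compress it, draw $b_i\sim\mathrm{Bernoulli}(\pi_i)$ and form $\tilde\phi_i$, where
$$
\pi_i=\begin{cases}1/L,& x_i\text{ far from }S,\\ \min\{1,kv_i/n\},&\text{otherwise,}\end{cases}
\qquad
\tilde\phi_i=P_S\phi_{x_i}+\frac{b_i}{\pi_i}\,(\phi_{x_i}-P_S\phi_{x_i}). \tag{4}
$$
If $\pi_i=0$, then $c_i=0$ and we read $b_i/\pi_i$ as $0$. With $\nabla_i=\lambda h_i+c_i\tilde\phi_i$, the updates are
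$$
h_{i+1}=\Pi_{\mathcal B}\Big(h_i-\frac{2}{\lambda(i+1)}\nabla_i\Big), \tag{5a}
$$
$$
z_{i+1,j}(u)=z_{ij}(u)+B\sqrt{u/n}\;w_{ij}\Big(\frac{I_{ij}(u)}u-1\Big), \tag{5b}
$$
$$
W_{i+1,j}=W_{ij}\Big(1+\frac{\beta_i}{n\varepsilon}\Psi_j(Z_{ij},z_{ij})\Big). \tag{5c}
$$
The dual step is set from quantities known after the first phase:
$$
V=\frac{2\lambda^2R_{\mathcal B}^2}{n}+3(m+1)^2C_1^2\Big(\frac{2\theta(S)}k+3X^2\omega\Big),\qquad \varepsilon=10B\omega+\frac{600V}{\lambda}. \tag{6}
$$

The projection $\Pi_{\mathcal B}$ only rescales its argument. Hence every $h_i$ lies in the span of the core and of the *retained* samples, those with $b_i=1$. So does the average $\bar h=\sum_i\beta_ih_i/\sum_i\beta_i$.

**Algorithm 1** Primal-Dual Method with Risk-Weighted Compression

Initially deploy the zero function. For $e=0,1,2,\dots$, with $n=4^e$:

1. Use $n$ rounds to select a core $S$.
2. Use $n$ rounds to run (4)–(5). If more than $20k$ samples would be retained, abort and ignore the rest of the epoch.
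3. If the epoch was not aborted, deploy $\bar h$ in place of the current function.

In round $t$, the output $f_t$ is the function currently deployed.

The model order of $f_t$ is at most $22k$, and at most $44k+1$ data points are stored at any time. A round takes $\mathcal O(k)$ kernel evaluations, $\mathcal O(k^2)$ arithmetic operations, and one update per threshold. In addition, the core matrices are refactored after each replacement. A CVaR constraint needs one threshold, and a general spectral risk needs at most $\sqrt n$.

## IV. Convergence Analysis

We use the following conditions.

**Assumption 1.** *The kernel is bounded: $0<X:=\sup_x\sqrt{\kappa(x,x)}<\infty$.*

**Assumption 2.** *For $j=0,\dots,m$, the function $g_j$ is measurable, and $g_j(\cdot,y)$ is convex and $C_1$-Lipschitz for every $y$.*

**Assumption 3.** *The optimum $f^*$ lies in $\mathcal B=\{f:\|f\|\le R_{\mathcal B}\}$. For some $B>0$, we have $|g_j(z,y)|\le B$ for all $j$, all $y$, and all $|z|\le XR_{\mathcal B}$.*

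**Assumption 4.** *Some $f\in\mathcal H$ satisfies $G_j(f)<0$ for all $j\ge1$.*

These are the conditions of [1], with the boundedness used in [1, Lemma 1] made explicit. For an expected loss, the bound on $g_0$ can always be arranged by subtracting $\ell(0,y)$. By Lagrange duality, Assumption 4 provides $\mu^*\in\mathbb R_+^m$ with
$$
R(f)-R(f^*)+\sum_{j=1}^m\mu_j^*G_j(f)\ge0\qquad\text{for all }f\in\mathcal H. \tag{7}
$$
The algorithm does not need to know $\mu^*$ or the Slater margin.

Lemmas 1–5 concern one epoch, run to its end *without* the abort rule. The first shows that few inputs are far from the core, and that the others are close to its span.

**Lemma 1.** *Every core satisfies $\theta(S)\le4d_k^2+2\gamma$. A fresh input is far from the selected core with probability at most $2kL/n$, where the probability includes the choice of the core.*

*Proof:* Fix $d>d_k$, and a subspace $U$ of dimension at most $k$ within distance $d$ of every $\phi_x$. Let $\psi_1,\dots,\psi_{2k}$ be the entries of $S$. The vectors $a\in\mathbb R^{2k}$ with $\sum_la_l\psi_l\perp U$ form a space of dimension at least $k$. For orthonormal $a^1,\dots,a^k$ in this space,
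$$
\sum_{r=1}^k(a^r)^\top K_Sa^r\le\sum_{l=1}^{2k}\operatorname{dist}^2(\psi_l,U)\le2kd^2 .
$$
Two applications of Jensen's inequality give
$$
\operatorname{tr}(K_S+\gamma I)^{-1}\ge\sum_{r=1}^k\frac1{\gamma+(a^r)^\top K_Sa^r}\ge\frac{k}{\gamma+2d^2}.
$$
Some diagonal entry is therefore at least $1/(2\gamma+4d^2)$. Letting $d\downarrow d_k$ proves the first claim.

By Cramer's rule, deleting the entry selected in (3) divides $\det(K_S+\gamma I)$ by $\theta(S)$. Appending $\phi_x$ then multiplies it by the Schur complement
$$
\gamma+\min_a\Big\{\big\|\phi_x-\textstyle\sum_la_l\psi_l\big\|^2+\gamma|a|^2\Big\}\ge\operatorname{dist}^2(\phi_x,\mathcal H_S),
$$
where the sum runs over the remaining entries. So each replacement at least doubles the determinant. The determinant starts at $\gamma^{2k}$, and by Hadamard's inequality it never exceeds $(X^2+\gamma)^{2k}$. Processing all $n$ inputs would thus cause at most $2kL$ replacements. The probability in the statement equals the probability of a replacement at the uniform time $\tau$, which is at most $2kL/n$. ∎

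The surrogate $\Psi_j$ may have a large variance when the thresholds are inaccurate. However, it always dominates an unbiased estimate of the risk with controlled variance.

**Lemma 2.** *Fix $j$ and a random variable $Z$ with $|Z|\le B$. Then*
$$
0\le\rho_j(Z)-\hat\rho_j(Z)\le4B\omega,\qquad \int u^{-1/2}\,\hat\nu_j(du)\le\sqrt n\,\omega. \tag{8}
$$
*For any deterministic thresholds with $|z(u)|\le2B$, there is a function $A$ of $Z$ such that*
$$
A\le\Psi_j(Z,z),\qquad \mathbb EA=\hat\rho_j(Z),\qquad |A|\le5Bn\omega,\qquad \mathbb EA^2\le25B^2n\omega^2. \tag{9}
$$
*For some thresholds with $|z(u)|\le B$, one can take $A=\Psi_j(Z,z)$.*

*Proof:* Let $l=\lceil\sqrt{nu}\,\rceil$ and $\hat u=l^2/n\ge u$. Since $\mathsf C_u$ is a tail mean,
$$
0\le\mathsf C_u(Z)-\mathsf C_{\hat u}(Z)\le2B(1-u/\hat u)\le4B/l .
$$
Also $(n\hat u)^{-1/2}=1/l\le\min\{1,(nu)^{-1/2}\}$. Integrating against $\nu_j$ gives (8).

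For each atom $u$ of $\hat\nu_j$, choose $q_u\in[-B,B]$ with $\mathbb P(Z>q_u)\le u\le\mathbb P(Z\ge q_u)$. Let $J_u$ equal $1$ on $\{Z>q_u\}$ and $0$ on $\{Z<q_u\}$. On $\{Z=q_u\}$, give it a constant value in $[0,1]$ such that $\mathbb EJ_u=u$. Then $\mathbb E[J_uZ]=u\,\mathsf C_u(Z)$. Set
$$
A=\int\Big(z(u)+\frac{J_u\,(Z-z(u))}{u}\Big)\hat\nu_j(du).
$$
The first two claims in (9) follow from $0\le J_u\le1$ and the two identities for $J_u$. The integrand has absolute value at most $5B/u\le5B\sqrt{n/u}$, and $L^2$ norm at most $5B/\sqrt u$. The other two claims now follow from (8) and Minkowski's inequality. For $z(u)=q_u$ we have $A=\Psi_j(Z,z)$. ∎

Since $\varepsilon\ge10B\omega$, (9) shows that the factor in (5c) is at least $1/2$ while $|z_{ij}|\le2B$. The next lemma confirms this bound on the thresholds, so all multipliers are well defined and positive. From now on, write $\bar\mu=\bar\mu_{n+1}\ge1$ and $\xi_{ij}(u)=1-I_{ij}(u)/u$.

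**Lemma 3.** *On every sample path, $|z_{ij}(u)|\le2B$ and*
$$
\sum_{i=1}^nv_i\le3n,\qquad \sum_{i=1}^nv_i^2\le3n^2\omega^2. \tag{10}
$$
*Moreover, for every $j$, every $r\le n$, and all thresholds with $|z^*(u)|\le B$,*
$$
\sum_{i\le r}\beta_i\mu_{ij}\int\xi_{ij}(u)\big(z_{ij}(u)-z^*(u)\big)\hat\nu_j(du)\le7Bn\omega\,\bar\mu . \tag{11}
$$

*Proof:* Fix $j$ and $u$, suppress them, and put $\eta=B\sqrt{u/n}$. Because $u\ge1/n$ and $0\le w_i\le1$, a step of (5b) has length at most $B$. The threshold can rise only if $z_i<Z_i\le B$, and can fall only if $z_i\ge Z_i\ge-B$. By induction, $|z_i|\le2B$.

Summing (5b) gives $\eta\sum_iw_i(I_i/u-1)=z_{n+1}\le2B$. Hence
$$
\sum_iw_iI_i\le un+2\sqrt{un}\le3un. \tag{12}
$$
Dividing by $u$ and integrating yields $\sum_iw_{ij}s_{ij}\le3n$. By Minkowski's inequality, (12), and (8),
$$
\Big(\sum_iw_{ij}^2s_{ij}^2\Big)^{1/2}\le\int\frac{\sqrt{3un}}{u}\,\hat\nu_j(du)\le\sqrt3\,n\omega .
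$$
Averaging over $j$ proves (10).

Let $D_i=(z_i-z^*)^2\le9B^2$. Expanding the square in (5b) gives
$$
w_i\xi_i(z_i-z^*)=\frac{D_i-D_{i+1}}{2\eta}+\frac\eta2w_i^2\xi_i^2 .
$$
Since $\xi_i^2\le1+I_i/u^2$, (12) implies $\sum_iw_i^2\xi_i^2\le4n/u$. Multiply the identity by $\beta_i\bar\mu_i$, which is nondecreasing in $i$ and at most $\bar\mu$. Summation by parts gives
$$
\sum_{i\le r}\beta_i\mu_i\xi_i(z_i-z^*)\le\bar\mu\Big(\frac{9B^2}{2\eta}+\frac{2\eta n}u\Big)\le7B\bar\mu\sqrt{n/u}.
$$
Integrating and using (8) proves (11). ∎

The first bound in (10) does not involve the risk measures. It controls both the number of retained samples and the main part of the compression noise. Let $e_i=c_i(\tilde\phi_i-\phi_{x_i})$ be this noise. Let $\mathcal G_i$ be the history up to and including $(x_i,y_i)$, before $b_i$ is drawn.

**Lemma 4.** *The expected number of retained samples is at most $5k$. Furthermore, $\mathbb E[e_i\mid\mathcal G_i]=0$, and on every sample path*
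$$
\sum_{i=1}^n\mathbb E\big[\|e_i\|^2\mid\mathcal G_i\big]\le\sum_{i=1}^n\mathbb E\big[\|\nabla_i\|^2\mid\mathcal G_i\big]\le n^2V\bar\mu^2. \tag{13}
$$

*Proof:* By (10), inputs that are not far contribute at most $3k$ to $\sum_i\pi_i$. By Lemma 1, far inputs contribute at most $2k$ in expectation. Unbiasedness follows from (4).

Put $\Lambda=(m+1)C_1\bar\mu$, so that $|c_i|\le\Lambda v_i$. When $\pi_i>0$,
$$
\mathbb E[\|e_i\|^2\mid\mathcal G_i]=c_i^2\operatorname{dist}^2(\phi_{x_i},\mathcal H_S)\,(1/\pi_i-1).
$$
This is at most $2\theta(S)\Lambda^2v_in/k$ if $x_i$ is not far, and at most $LX^2\Lambda^2v_i^2$ if it is far. Also,
$$
\mathbb E[\|\nabla_i\|^2\mid\mathcal G_i]-\mathbb E[\|e_i\|^2\mid\mathcal G_i]=\|\lambda h_i+c_i\phi_{x_i}\|^2\le2\lambda^2R_{\mathcal B}^2+2X^2\Lambda^2v_i^2 .
$$
Sum over $i$, and use (10) and $(L+2)\omega^2\le3\omega$. ∎

### A. Convergence Results

We now combine the primal, threshold, and dual estimates. The main step is to bound the second moment of the largest multiplier.

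**Lemma 5.** *Let $H=3m+5+3\|\mu^*\|_1$. Conditionally on any core,*
$$
\mathbb E[R(\bar h)-R(f^*)]_+\le32H^2\varepsilon,\qquad \mathbb E[G_j(\bar h)]_+\le20H\varepsilon\quad(j\ge1).
$$

*Proof:* All expectations are conditional on the core, so $V$ and $\varepsilon$ are constants. Set
$$
\delta_i=\|h_i-f^*\|^2,\qquad \Xi=\max_{i\le n}\beta_i^2\delta_i,\qquad Y=\mathbb E\bar\mu^2\ge1,\qquad \Psi_{ij}=\Psi_j(Z_{ij},z_{ij}).
$$
For fixed $n$, both $\bar\mu$ and $\Xi$ are bounded, so their moments are finite.

*Step 1: the dual update.* Apply Lemma 2 to $Z_{ij}$, conditionally on the history before round $i$. It gives $A_{ij}\le\Psi_{ij}$, whose conditional mean $\bar A_{ij}$ is at least $G_j(h_i)-4B\omega$. For $j\ge0$, define
$$
N_j=4Bn\omega+\frac1{n\varepsilon}\sum_{i=1}^nA_{ij}^2+\max_{r\le n}\Big|\sum_{i\le r}\beta_i(A_{ij}-\bar A_{ij})\Big| .
$$
By (9), Doob's $L^2$ inequality, and $\varepsilon\ge10B\omega$, we have $\mathbb EN_j\le(\tfrac25+\tfrac14+1)n\varepsilon\le2n\varepsilon$.

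Let $j\ge1$. In the logarithm of (5c), replace $\Psi_{ij}$ by the smaller $A_{ij}$, and use $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. This gives
$$
\mu_{r+1,j}\ge\log W_{r+1,j}\ge\sum_{i\le r}\Big(\frac{\beta_iA_{ij}}{n\varepsilon}-\frac{A_{ij}^2}{n^2\varepsilon^2}\Big).
$$
Consequently,
$$
\sum_{i\le r}\beta_iG_j(h_i)\le n\varepsilon\bar\mu+N_j\qquad(0\le r\le n). \tag{14}
$$

Next consider $\Phi(W)=\int_0^W a^{-1}\log(1+a)\,da$. This function is concave, with $\Phi(1)\le1$ and $\Phi(W)\ge\frac12\log^2(1+W)$. By concavity and (5c),
$$
\Phi(W_{i+1,j})-\Phi(W_{ij})\le\frac{\beta_i\mu_{ij}\Psi_{ij}}{n\varepsilon}.
$$
Summing gives the first inequality below. The second follows from the definition of $N_0$:
$$
\sum_{i\le r}\beta_i\mu_{ij}\Psi_{ij}\ge n\varepsilon\Big(\frac{\mu_{r+1,j}^2}2-1\Big)\quad(j\ge1),\qquad \sum_{i\le r}\beta_i\Psi_{i0}\ge\sum_{i\le r}\beta_iG_0(h_i)-N_0. \tag{15}
$$

*Step 2: the comparator.* Let $z_j^*$ be the thresholds given by the last claim of Lemma 2 for $g_j(f^*(x),y)$. Put $Z_{ij}^*=g_j(f^*(x_i),y_i)$ and $\Psi_{ij}^*=\Psi_j(Z_{ij}^*,z_j^*)$. The variable $\Psi_{ij}^*$ is independent of the past and has mean at most $G_j(f^*)$. Thus, for $j\ge0$,
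$$
\sum_{i\le r}\beta_i\mu_{ij}\Psi_{ij}^*\le\sum_{i\le r}\beta_i\mu_{ij}G_j(f^*)+N_j^*,\qquad N_j^*=\max_{r\le n}\Big|\sum_{i\le r}\beta_i\mu_{ij}(\Psi_{ij}^*-\mathbb E\Psi_{ij}^*)\Big|. \tag{16}
$$
Doob's inequality and (9) give $\mathbb EN_j^*\le10Bn\omega\sqrt Y\le n\varepsilon\sqrt Y$.

*Step 3: the primal update.* We have $[Z_{ij}-z_{ij}]_+=I_{ij}(Z_{ij}-z_{ij})$ and $[Z_{ij}^*-z_j^*]_+\ge I_{ij}(Z_{ij}^*-z_j^*)$. Together with the convexity of $g_j$, these give
$$
\Psi_{ij}-\Psi_{ij}^*\le\int\xi_{ij}\,(z_{ij}-z_j^*)\,d\hat\nu_j+s_{ij}\,g_j'(h_i(x_i),y_i)\,\langle\phi_{x_i},h_i-f^*\rangle .
$$
Multiplying by $\mu_{ij}$, summing over $j$, and adding the regularizer, we get
$$
\frac\lambda2(\|h_i\|^2-\|f^*\|^2)+\sum_{j=0}^m\mu_{ij}(\Psi_{ij}-\Psi_{ij}^*)
\le\langle\nabla_i-e_i,h_i-f^*\rangle-\frac\lambda2\delta_i+\sum_{j=0}^m\mu_{ij}\int\xi_{ij}(z_{ij}-z_j^*)\,d\hat\nu_j. \tag{17}
$$
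Since $f^*\in\mathcal B$, nonexpansiveness of the projection in (5a) yields
$$
\langle\nabla_i,h_i-f^*\rangle-\frac\lambda2\delta_i\le\frac{\lambda(i-1)}4\delta_i-\frac{\lambda(i+1)}4\delta_{i+1}+\frac{\|\nabla_i\|^2}{\lambda(i+1)} .
$$
Insert this in (17), multiply by $\beta_i$, and sum over $i\le r$. The distance terms telescope. Using (11), (15), (16), and the feasibility of $f^*$, we obtain for all $0\le r\le n$
$$
\sum_{i\le r}\beta_i[R(h_i)-R(f^*)]+\frac{n\varepsilon}2\sum_{j=1}^m\mu_{r+1,j}^2+\frac{\lambda r(r+1)}{4n}\delta_{r+1}\le Q, \tag{18}
$$
where
$$
Q=mn\varepsilon+N_0+\sum_{j=0}^m\big(N_j^*+7Bn\omega\bar\mu\big)+\frac1{\lambda n}\sum_{i=1}^n\|\nabla_i\|^2+\max_{r\le n}\Big|\sum_{i\le r}\beta_i\langle e_i,h_i-f^*\rangle\Big| .
$$

*Step 4: the largest multiplier.* By (7) and (14), the first sum in (18) is at least $-Q'$, where
$$
Q'=\sum_{j=1}^m\mu_j^*(n\varepsilon\bar\mu+N_j),\qquad \mathbb EQ'\le3\|\mu^*\|_1\,n\varepsilon\sqrt Y .
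$$
Each of the other two terms on the left of (18) is therefore at most $Q+Q'$, for every $r$. For $r\ge1$ we have $r(r+1)\ge(r+1)^2/2$. Also $\lambda n\beta_1^2\delta_1/8\le n\varepsilon$ by (6), and $\bar\mu^2\le1+\max_r\sum_{j\ge1}\mu_{r+1,j}^2$. It follows that both $n\varepsilon\bar\mu^2/2$ and $\lambda n\Xi/8$ are at most $Q+Q'+n\varepsilon$. Averaging these two bounds gives
$$
\frac{n\varepsilon}4Y+\frac{\lambda n}{16}\mathbb E\Xi\le\mathbb E[Q+Q']+n\varepsilon. \tag{19}
$$

A square-integrable martingale $M$ started at zero, with predictable quadratic variation $\langle M\rangle$, satisfies $\mathbb E\max_r|M_r|\le3\,\mathbb E\langle M\rangle_n^{1/2}$ [17, Ch. VII]. By (13), the last term of $Q$ therefore has expectation at most
$$
3n\,\mathbb E\big[\bar\mu\sqrt{V\Xi}\,\big]\le\frac{\lambda n}{32}\mathbb E\Xi+\frac{72nV}{\lambda}Y .
$$
The term before it has expectation at most $nVY/\lambda$. Since $73V/\lambda\le\varepsilon/8$, collecting the estimates gives
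$$
\mathbb E[Q+Q']+n\varepsilon\le Hn\varepsilon\sqrt Y+\frac{n\varepsilon}8Y+\frac{\lambda n}{32}\mathbb E\Xi. \tag{20}
$$
Together, (19) and (20) imply
$$
\frac{n\varepsilon}8Y+\frac{\lambda n}{32}\mathbb E\Xi\le Hn\varepsilon\sqrt Y .
$$
Hence $\sqrt Y\le8H$, and then (20) gives $\mathbb EQ\le16H^2n\varepsilon$.

Finally, $\sum_i\beta_i\ge n/2$. By convexity, (18) and (14) with $r=n$ give
$$
[R(\bar h)-R(f^*)]_+\le\frac{2Q}n,\qquad [G_j(\bar h)]_+\le2\varepsilon\bar\mu+\frac{2N_j}n .
$$
Taking expectations completes the proof. ∎

**Theorem 1.** *Under Assumptions 1–4, for every $k\ge1$, each output $f_t$ of Algorithm 1 has model order at most $22k$ and satisfies*
$$
\mathbb E\,\mathrm{err}(f_t)\le C\Big(\omega(t)+\frac{d_k^2}{k}\Big). \tag{21}
$$
*Consequently, for every $T\ge1$,*
$$
\max\{\mathrm{Reg}_T,\mathrm{Vio}_T\}\le\sum_{t=1}^T\mathbb E\,\mathrm{err}(f_t)\le2CT\Big(\omega(T)+\frac{d_k^2}{k}\Big). \tag{22}
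$$
*The constant $C$ depends only on $X,C_1,B,R_{\mathcal B},\lambda,m$, and an upper bound on $\|\mu^*\|_1$.*

*Proof:* Lemma 1 and (6) bound $\varepsilon$ by a constant times $\omega(n)+d_k^2/k$, for every core. By Lemma 5, an epoch run without the abort rule has
$$
\mathbb E\,\mathrm{err}(\bar h)\le C'\big(\omega(n)+d_k^2/k\big),
$$
where $C'$ has the stated dependence. Since $\mathrm{err}\ge0$, the same bound holds for $\mathbb E[\mathrm{err}(\bar h)\mathbf 1\{\text{no abort}\}]$. By Lemma 4 and Markov's inequality, an epoch aborts with probability at most $1/4$.

Let round $t$ belong to epoch $e$, so that $t\le4^{e+1}$. The function $f_t$ comes from epoch $e-l$ only if that epoch succeeded and the next $l-1$ aborted. Epochs are independent, so
$$
\mathbb E\,\mathrm{err}(f_t)\le\sum_{l=1}^e4^{1-l}C'\Big(\omega(4^{e-l})+\frac{d_k^2}k\Big)+4^{-e}\,\mathrm{err}(0).
$$
The properties of $\omega$ listed after (2) give $\omega(4^{e-l})\le2^{l+1}\omega(t)$ and $4^{-e}\le4/t\le4\omega(t)$. Also $\mathrm{err}(0)\le(m+2)B$. Summing the geometric series proves (21). The bound (22) follows from $\omega(t)\le\omega(T)\sqrt{T/t}$ for $t\le T$. ∎

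To read Theorem 1 as a bound on model order, define
$$
k(\epsilon)=\min\{k\ge1:\ d_k^2/k\le\epsilon\}.
$$

**Corollary 1.** *With $k=k(\omega(T))$, Algorithm 1 has $\mathrm{Reg}_T,\mathrm{Vio}_T=\mathcal O(T\omega(T))$. This is $\mathcal O(\sqrt T)$ for the problem of [1], and $\mathcal O(\sqrt{T/(1-\alpha)})$ for an expected loss under $\mathrm{CVaR}_\alpha$ constraints.*

*Proof:* Substitute the value of $k$ in (22) and use Example 1. ∎

The table gives $k(\epsilon)$ in three cases. The last column refers to the problem of [1], for which the bound of [2] is $\mathcal O(T^p)$.

| Kernel | $k(\epsilon)$ | Model order at $\epsilon=T^{-1/2}$ |
|---|---|---|
| Any bounded kernel | $\mathcal O(1/\epsilon)$ | $\mathcal O(\sqrt T)$ |
| Sobolev of order $s>p/2$ on $[0,1]^p$ | $\Theta(\epsilon^{-p/(2s)})$ | $\Theta(T^{p/(4s)})$ |
| Gaussian on $[0,1]^p$ | $\Theta\big((\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)})^p\big)$ | $\Theta\big((\frac{\log T}{\log\log T})^p\big)$ |

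The first row follows from $d_k\le X$. For the second, $d_k$ equals the Gelfand width of the unit ball of $\mathcal H$ in the uniform norm, which is of order $k^{1/2-s/p}$ [18].

For the Gaussian kernel of bandwidth $\sigma$, the functions $x^{\mathbf a}e^{-|x|^2/(2\sigma^2)}/(\sigma^{|\mathbf a|}\sqrt{\mathbf a!})$, indexed by multi-indices $\mathbf a$, form an orthonormal basis [19]. Keeping the total degrees below $r$ gives $d_{r^p}^2\le(p/\sigma^2)^r/r!$. Conversely, take the tensor Lagrange polynomials of a uniform grid of $r^p$ points and multiply them by the Gaussian factor. After normalization they are cardinal functions of norm $e^{\mathcal O(r\log r)}$. Any subspace of dimension below $r^p$ is orthogonal to a combination of them whose largest coefficient has modulus one, so $d_{r^p-1}\ge e^{-\mathcal O(r\log r)}$. Thus $\log(1/d_k)\asymp k^{1/p}\log k$ for large $k$, which gives the third row.

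## V. Lower Bounds

Fix a bounded kernel, a number $\lambda>0$, and a spectral risk $\rho$ with measure $\nu$. Every instance below has an expected loss and one constraint with risk $\rho$. It satisfies Assumptions 1–4, with $C_1,B,R_{\mathcal B}$, and $\|\mu^*\|_1$ bounded in terms of $X$ and $\lambda$ alone. Theorem 1 therefore holds on all of them with a single constant.

The risk of the indicator of an event of probability $v$ is $\Gamma(v)=\int\min\{1,v/u\}\,\nu(du)$. This function is concave and nondecreasing, and $\Gamma(0)=0$. Define
$$
\underline\omega(n)=\max_{1/n\le v\le1}\frac{\Gamma(v)}{\sqrt{nv}} .
$$
Then
$$
\underline\omega(n)\le\omega(n)\le(3+2\log_2n)\,\underline\omega(n).
$$
The first inequality uses $\min\{1,v/u\}\le\min\{1,\sqrt{v/u}\}$. For the second, split the integral in (2) into $(0,1/n]$ and dyadic intervals, and use $\nu((0,v])\le\Gamma(v)$. The two moduli coincide for expectations and CVaR. They have the same order in Example 2, and whenever $\int u^{-1/2}\nu(du)<\infty$.

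A method has *model order $M$* if each $f_t$ is a combination of $\phi_x$ over a dictionary of at most $M$ observed inputs. It is *input-based* if the rule selecting these dictionaries uses neither the labels nor the functions $\ell,g_1$. Its coefficients may use all available information. Uniform, leverage-score, and determinantal sampling are input-based.

**Theorem 2.** *There is a universal $c>0$ such that, for all $T,M\ge1$, each method of the following kinds has an instance on which $\max\{\mathrm{Reg}_T,\mathrm{Vio}_T\}$ is at least the stated quantity:*

*(a) any online method: $c\,T\,\underline\omega(T)$;*

*(b) any method of model order $M$: $c\,T\,d_{4M}^2/(\lambda M)$;*

*(c) any input-based method of model order $M$: $c\,T\,d_{4M}^2\,\underline\omega(M)^2/\lambda$.*

*Proof:* *(a)* Let $v$ attain $\underline\omega(T)$. Put $q_l=l^2/(2T)$ for $0\le l\le r:=\lfloor\sqrt{vT}\rfloor$. Then $v/8\le q_r\le1/2$, so $\Gamma(q_r)\ge\Gamma(v)/8$. Hence some $l\in\{1,\dots,r\}$ satisfies
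$$
\Delta:=\Gamma(q_l)-\Gamma(q_{l-1})\ge\underline\omega(T)/8 .
$$
Let $x$ always equal a point $x_0$ with $\kappa(x_0,x_0)\ge X^2/4$. Let $y$ be Bernoulli with mean $q_{l-1}$ under $P_0$ and mean $q_l$ under $P_1$. Take
$$
\ell(z,y)=|z|,\qquad g_1(z,y)=y-\Gamma(q_{l-1})-z .
$$
Under $P_0$ we have $f^*=0$. Under $P_1$ we have $G_1(f)=\Delta-f(x_0)$. In both cases $\|f^*\|\le2/X$, and one can take $\mu^*\le1+4\lambda/X^2$.

For the event $E=\{\sum_tf_t(x_0)\ge\Delta T/2\}$,
$$
\mathrm{Reg}_T(P_0)\ge\frac{\Delta T}2P_0(E),\qquad \mathrm{Vio}_T(P_1)\ge\frac{\Delta T}2P_1(E^c). \tag{23}
$$
The Kullback–Leibler divergence between the laws of $T$ samples is at most $T(q_l-q_{l-1})^2/(q_l(1-q_l))\le4$. The Bretagnolle–Huber inequality $P_0(E)+P_1(E^c)\ge\frac12e^{-\mathrm{KL}}$ [20, Ch. 2] proves (a).

*A point set for (b) and (c).* Put $N=4M$ and $d=d_N$. We may assume $d>0$. Choose points $x^1,\dots,x^N$ whose Gram matrix $K$ has determinant at least half the supremum over all $N$-tuples. This supremum is finite and positive. As a function of one point, the determinant is proportional to the squared distance of its kernel section from the span of the others. Each such squared distance is therefore at least $d^2/2$. Equivalently,
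$$
[K^{-1}]_{ii}\le2/d^2\qquad(i=1,\dots,N). \tag{24}
$$

*(b)* By (24), $\operatorname{tr}K^{-1}\le2N/d^2$. So at least $2M$ eigenvalues of $K$ are at least $d^2/4$. For each set $D$ of $M$ indices, the span of their eigenvectors contains an $M$-dimensional subspace $F_D$ of vectors that vanish on $D$.

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^N$. The Chernoff bound $\mathbb P(\chi_M^2\le aM)\le(\mathrm ea)^{M/2}$ gives
$$
\mathbb P\big(|\Pi_{F_D}\zeta|^2\le2^{-14}M\big)\le64^{-M}.
$$
There are at most $16^M$ sets $D$, and $\mathbb P(|\zeta|^2>8M)\le1/2$. We can thus fix $\zeta$ with $|\zeta|^2\le8M$ and $|\Pi_{F_D}\zeta|^2\ge2^{-14}M$ for all $D$. In particular, $\|\zeta\|_1^2\le32M^2$.

Let $(x,y)=(x^i,\operatorname{sign}\zeta_i)$ with probability $|\zeta_i|/\|\zeta\|_1$. Take $\ell(z,y)=-yz$ and $g_1\equiv-1$. Then
$$
f^*=\frac1{\lambda\|\zeta\|_1}\sum_i\zeta_i\phi_{x^i},\qquad R(f)-R(f^*)=\frac\lambda2\|f-f^*\|^2 .
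$$
Every output of the method has the form $f=\sum_ia_i\phi_{x^i}/(\lambda\|\zeta\|_1)$, with $a$ supported on some $D$. Since $\Pi_{F_D}a=0$,
$$
R(f)-R(f^*)=\frac{(\zeta-a)^\top K(\zeta-a)}{2\lambda\|\zeta\|_1^2}\ge\frac{d^2\,|\Pi_{F_D}\zeta|^2}{8\lambda\cdot32M^2}\ge2^{-22}\frac{d^2}{\lambda M}.
$$
Summing over rounds proves (b).

*(c)* Let $x$ be uniform on $x^1,\dots,x^N$. Let $t$ be a uniformly random round, and let $D$ be the index set of the dictionary in that round. The law of $D$ does not depend on the labels or on $\ell,g_1$. Since $|D|\le M$, at least $2M$ indices satisfy $\mathbb P(i\in D)\le1/2$. Let $v$ attain $\underline\omega(M)$, and fix a set $\mathcal I$ of $q=\lceil vM\rceil\le2vM$ such indices.

Attach an independent uniform sign $y^i$ to $x^i$ for $i\in\mathcal I$, and the label $0$ to every other point. These labels are drawn once and define the instance. Put
$$
F(f)=\rho\Big(\frac{2X^2}\lambda|y|-yf(x)\Big),\qquad f^*=\operatorname*{argmin}_f\Big\{F(f)+\frac\lambda2\|f\|^2\Big\}.
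$$
Since $F$ is $X$-Lipschitz, $\|f^*\|\le X/\lambda$. Take $\ell=0$ and $g_1(z,y)=2X^2|y|/\lambda-yz-F(f^*)$, so that $G_1=F-F(f^*)$. Then $f^*$ solves (1) with $\mu^*=1$, and strong convexity gives
$$
R(f)-R(f^*)+G_1(f)\ge\frac\lambda2\|f-f^*\|^2. \tag{25}
$$

Let $\psi_i=\sum_l[K^{-1}]_{il}\phi_{x^l}$. Then $\psi_i(x^l)=\mathbf 1\{i=l\}$, and $\|\psi_i\|^2\le2/d^2$ by (24). For $i\in\mathcal I$, set $a_i=\langle f^*,y^i\psi_i\rangle$. Moving from $f^*$ in the direction $y^i\psi_i$ does not increase $F$, so optimality gives $a_i\ge0$.

At $f^*$, the argument of $\rho$ is positive on the points of $\mathcal I$ and zero elsewhere. A small move in the direction $\sum_{i\in\mathcal I}y^i\psi_i$ therefore decreases $F$ at the rate $\Gamma(q/N)\ge\Gamma(v)/4>0$. This verifies Assumption 4. By optimality, it also gives $\sum_{i\in\mathcal I}a_i\ge\Gamma(v)/(4\lambda)$.

The function $\psi=\sum_{i\in\mathcal I\setminus D}y^i\psi_i$ is orthogonal to $f_t$. Since $D$ is independent of the signs,
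$$
\mathbb E\langle f^*-f_t,\psi\rangle=\mathbb E\sum_{i\in\mathcal I\setminus D}a_i\ge\frac{\Gamma(v)}{8\lambda},\qquad \mathbb E\|\psi\|^2\le\frac{2q}{d^2}\le\frac{4vM}{d^2}.
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E\|f_t-f^*\|^2\ge\frac{d^2\,\underline\omega(M)^2}{256\lambda^2}.
$$
By (25), some choice of signs has $\mathrm{Reg}_T+\mathrm{Vio}_T\ge Td^2\underline\omega(M)^2/(512\lambda)$. This proves (c). ∎

**Corollary 2.** *For every bounded kernel, every spectral risk, and every $\epsilon\ge\omega(T)$, model order $\Theta(k(\epsilon))$ is necessary and sufficient to guarantee $\max\{\mathrm{Reg}_T,\mathrm{Vio}_T\}=\mathcal O(T\epsilon)$.*

*Proof:* Sufficiency is Theorem 1. Suppose a method of model order $M$ guarantees the bound $aT\epsilon$. By Theorem 2(b), $d_{4M}^2/(4M)\le a'\epsilon$ with $a'=\lceil a\lambda/(4c)\rceil$. The widths are nonincreasing, so $k=4Ma'$ satisfies $d_k^2/k\le\epsilon$. Hence $M\ge k(\epsilon)/(4a')$. ∎

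Part (c) explains why the retention rule (4) depends on the risk weights. Under a $\mathrm{CVaR}_\alpha$ constraint with $(1-\alpha)M\ge1$, the lower bound for input-based methods exceeds that of part (b) by the factor $1/(1-\alpha)$. For Example 2 with a Sobolev kernel, Algorithm 1 reaches the optimal average error $T^{-a}$ with $\mathcal O(T^{ap/(2s)})$ elements. An input-based method needs $\Omega(T^{ap/(2s-(1-2a)p)})$, a strictly larger power of $T$.

For expectation constraints, neither $\sqrt T$ bound of Corollary 1 can be improved while the other is kept. To see this, repeat the construction in (a) with Bernoulli means $(1\mp\Delta)/2$, where $\Delta=4a/\sqrt T\le1/2$ for a constant $a>0$. The divergence is at most $96a^2$ in both directions. By the data-processing inequality, an event of probability at least $1/2$ under one law has probability at least $e^{-192a^2}/4$ under the other. So if either quantity in (23) is at most $a\sqrt T$, the other is $\Omega(\sqrt T)$. In particular, logarithmic regret as in [4] is incompatible with $\mathrm{Vio}_T=\mathcal O(\sqrt T)$.

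## VI. Conclusion

We have extended the convergence theorem of [1] from expectation constraints to all spectral risk constraints, using a different dual update and a different compression rule. For expectations and CVaR, the resulting error rate is optimal. For every bounded kernel, the model order needed for a given accuracy is $\Theta(k(\epsilon))$, whatever the risk measure. Attaining it for all risk measures requires a dictionary that depends on more than the inputs.

Three limitations remain. The statistical bounds can differ by a logarithm for borderline spectra, such as $a=1/2$ in Example 2. The constant in Theorem 1, unlike that of [1], depends on $1/\lambda$ and on $\|\mu^*\|_1$, and we have not optimized this dependence. Finally, the lower bounds on model order concern dictionaries drawn from the data, as in [1], and do not cover freely placed centers.
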